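# The Price of Visible Noise: Verifiable Local Differential Privacy Without Drop-Outs

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiable local differential privacy (LDP) forces users to apply honestly sampled noise, but a user who sees that noise can choose their input to suit it. The *Verity* protocol of Bell-Clark et al. blocks this attack by encrypting the noise. We ask how much accuracy is lost if the noise stays visible and we change only the way it is combined with the input.

We study one-message protocols with pure $\epsilon$-LDP in which users can neither resample their noise nor drop out. We measure the expected error of each linear query on i.i.d. inputs from a finite domain. In this model, the worst-case ratio between the optimal errors with visible and with hidden noise is
$$\Theta\Big(\sqrt{(e^\epsilon-1)/\epsilon}\Big).$$
The upper bound converts any protocol. The lower bound allows public randomness and arbitrary estimators. Thus, in this model, hiding the noise gains only a constant factor for small $\epsilon$, where poisoning is usually most severe, and can gain an exponential factor for large $\epsilon$.

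## 1 Introduction

Under local differential privacy, each user randomizes their own data, and the server rescales the reports to recover aggregate statistics. The rescaling also magnifies lies. With randomized response (RR), $m$ users who forge their reports can shift a count by order $m/\epsilon$, whereas false inputs shift it by at most $m$ [10].

Bell-Clark, Gascón, Li, Raykova and Roy Chowdhury [4] counter this with two protocols. In *Verity-Auth*, a third party vouches for the input, and the user proves that they applied honestly generated noise. Without such a party, the proof is not enough: a user who knows whether their bit will be flipped can pick the input that yields any report they want. Their second protocol, *Verity*, therefore evaluates RR under homomorphic encryption. This raises the user's running time from milliseconds to more than twenty minutes.

The attack, however, depends on more than the mechanism. A mechanism specifies the distribution of the report for each input. A proof system verifies a *sampler*, which computes the report from the input and the noise. One mechanism has many samplers, and they react differently when the input changes while the noise stays fixed. So we ask:

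*With the best possible sampler, what does it cost to show users their noise before they choose their inputs?*

**Security Model.** We idealize the verification layer. Every user receives one honest noise sample, unknown to the server, and must send the report determined by that noise and some valid input. The adversary may replace $m$ of the $n$ inputs. A *blind* adversary does so without seeing the noise, as in *Verity*. A *sighted* adversary sees the noise first. Like [4], we separate the setting in which a valid response is mandatory from the setting with drop-outs. Our theorems concern the former, and Sec. 6 discusses the latter.

### Our Contributions

Let $\theta(\epsilon)=\sqrt{(e^\epsilon-1)/\epsilon}$. For one-message protocols, with the per-query error of Sec. 3, we show that the price of visible noise is $\Theta(\theta(\epsilon))$ for every $\epsilon>0$ (Theorem 1).

**Bits and Histograms.** We start with a simple observation. Suppose RR is sampled by overwriting the input, and the corrupt users are chosen before the noise. Then seeing the noise gives them no additional bias. The change needs no extra pseudorandom bits in the circuit of [4]. A similar change works for histograms.

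**Upper Bound.** Every protocol can be converted into one with the same $\epsilon$ whose error against sighted adversaries is $O(\theta(\epsilon))$ times the original error against blind adversaries. This holds query by query, even if the adversary sees everyone's noise before choosing whom to corrupt. The conversion is information-theoretic and uses real-valued noise. We do not claim that it is efficient in general.

**Lower Bound.** For some workloads, every protocol loses a factor $\Omega(\theta(\epsilon))$. This already happens with $n^{5/8}$ corrupt users, a number whose blind influence on these workloads is of lower order than the privacy noise.

## 2 Background

### 2.1 Local Differential Privacy

**Definition 1** (LDP). A family of distributions $(M_x)_{x\in\mathcal X}$ is $\epsilon$-LDP if $M_x(S)\le e^\epsilon M_{x'}(S)$ for all inputs $x,x'$ and events $S$.

**Definition 2** (Sampler). A sampler for $(M_x)$ is a function $f$ and a random variable $u$, the *noise*, such that $f(x,u)$ has distribution $M_x$ for every $x$.

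**Randomized Response.** $\mathrm{RR}_\rho$ reports a bit incorrectly with probability $\rho=1/(1+e^\epsilon)$ [22]. From reports $y_i$, the sum of the inputs is estimated by $\hat s=\sum_i(y_i-\rho)/(1-2\rho)$.

### 2.2 Probabilistic Tools

All spaces are standard Borel, and $c,C$ denote positive absolute constants. We write $\|\cdot\|$ for Euclidean and $L^2$ norms, and $\operatorname{osc}(q)=\max q-\min q$. We use the following standard facts.

**Hellinger Distance.** Let $H^2(Q,Q')=\frac12\int(\sqrt{dQ}-\sqrt{dQ'})^2$. It is subadditive over product distributions, and the total variation distance is at most $\sqrt{2H^2}$.

**Random Signs.** Let $\xi$ be a uniform sign vector, $\|v\|\le1$, and $S=\langle\xi,v\rangle$. Then
$$\Pr[|S|>t]\le 2e^{-t^2/2},\qquad \mathbb E S^4\le 3. \tag{1}$$

**Bernstein's Moment Bound** (see [9, Ch. 2]). Let $W$ be a sum of independent centered variables, each bounded by $b$ in absolute value. For even $\ell$,
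$$(\mathbb E W^\ell)^{1/\ell}\le C\big(\sqrt{\ell\operatorname{Var}W}+\ell b\big). \tag{2}$$
Expanding $W^\ell$ shows that $\ell$-wise independence suffices.

## 3 Problem Overview

### 3.1 Problem Setting

The inputs $x_1,\dots,x_n$ are drawn independently from an unknown distribution $P$ on a finite set $\mathcal X$. A *workload* $\mathcal Q$ is a finite set of queries $q:\mathcal X\to\mathbb R$, not all constant. The server wants to estimate $n\,q(P)$, where $q(P)=\mathbb E_{x\sim P}\,q(x)$.

A *protocol* $\Pi$ draws a public coin $\omega$ and noises $u_1,\dots,u_n$, independently of each other and of the inputs. User $i$ sends $y_i=f_i(x_i,\omega,u_i)$. For every $i$ and every value of $\omega$, this report must be $\epsilon$-LDP. For each $q\in\mathcal Q$, the server outputs an arbitrary, possibly randomized, function $\hat s_q$ of $(\omega,y_1,\dots,y_n)$.

### 3.2 Security Model

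The adversary sees the inputs and replaces at most $m$ of them by elements of $\mathcal X$, where $1\le m\le n$. All reports are then computed correctly.

- **Blind Adversary.** It acts without access to $\omega,u_1,\dots,u_n$.
- **Sighted Adversary.** It sees $\omega,u_1,\dots,u_n$ before acting.

Let $\mathrm{err}^{\mathsf b}_q(\Pi)$ be the supremum of $\mathbb E|\hat s_q-n\,q(P)|$ over all $P$ and all blind adversaries. Define $\mathrm{err}^{\mathsf s}_q(\Pi)$ in the same way for sighted adversaries. The optimal errors are
$$\mathrm{Err}^{\mathsf b}=\inf_\Pi\max_{q\in\mathcal Q}\mathrm{err}^{\mathsf b}_q(\Pi),\qquad \mathrm{Err}^{\mathsf s}=\inf_\Pi\max_{q\in\mathcal Q}\mathrm{err}^{\mathsf s}_q(\Pi).$$
Both are positive, by Lemma 5(d) below.

**Theorem 1** (Price of Visible Noise). *In this model, for every $\epsilon>0$,*
$$c\,\theta(\epsilon)\ \le\ \sup_{\mathcal X,\mathcal Q,n,m}\ \frac{\mathrm{Err}^{\mathsf s}}{\mathrm{Err}^{\mathsf b}}\ \le\ C\,\theta(\epsilon).$$

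| Task | Noise | Sampler | Error |
|---|---|---|---|
| Sum of bits | Visible | Flipping [4] | $\Theta(m/\epsilon+\sqrt n/\epsilon)$ |
| Sum of bits | Encrypted | Flipping [4] | $O(m+\sqrt n/\epsilon)$ |
| Sum of bits | Visible | Overwriting (Lemma 2) | $O(m+\sqrt n/\epsilon)$ |
| Every workload | Visible | Sec. 5 (Theorem 6) | $O(\theta(\epsilon))\cdot\mathrm{Err}^{\mathsf b}$ |
| Some workloads | Visible | Any (Theorem 7) | $\Omega(\theta(\epsilon))\cdot\mathrm{Err}^{\mathsf b}$ |

Table 1: Errors without authorized inputs and without drop-outs. The first three rows assume $\epsilon\le1$ and a corrupt set chosen before the noise.

## 4 Bits and Histograms

**Bits.** For $\rho=2^{-k}$, the sampler in [4] takes $k$ pseudorandom bits and computes
$$y=x+(1-2x)\,b_1\cdots b_k .$$
For every value of the noise this is a bijection of $\{0,1\}$, so a sighted user controls $y$. Consider instead
$$y=x+(b_k-x)\,b_1\cdots b_{k-1}.$$
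For general $\rho$, this reads $y=(1-b)x+bb'$, with $b\sim\mathrm{Ber}(2\rho)$ and $b'$ a fair bit. It is the classical forced-response form of $\mathrm{RR}_\rho$ [8], which [4, App. C] also uses for larger alphabets. We call it the *overwriting* sampler.

**Lemma 2.** *Fix inputs with sum $s$ and a set of $m$ corrupt users, who choose their inputs after seeing all the noise. Let $\hat s^{(0)}$ and $\hat s^{(1)}$ be the estimates when they all use input $0$ and all use input $1$. With the overwriting sampler, $\hat s^{(0)}\le\hat s\le\hat s^{(1)}$ always holds, and*
$$\mathbb E|\hat s-s|\le m+\frac{\sqrt n}{1-2\rho}.$$

*Proof.* For fixed noise, $y$ is nondecreasing in $x$, which gives the first claim. Each of $\hat s^{(0)},\hat s^{(1)}$ has mean within $m$ of $s$ and standard deviation at most $\sqrt n/(2(1-2\rho))$. Hence $|\hat s-s|$ is at most $m$ plus the sum of their two absolute deviations. $\square$

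**Histograms.** Optimized unary encoding [21] reports a vector of independent bits. Coordinate $x$ is $1$ with probability $1/2$, and each other coordinate is $1$ with probability $\rho$. The histogram is estimated by $\sum_i(y_i-\rho\mathbf 1)/(\frac12-\rho)$.

We sample it as follows. The noise is a vector of independent $\mathrm{Ber}(\rho)$ bits and a bit $b\sim\mathrm{Ber}\big((\frac12-\rho)/(1-\rho)\big)$. The user reports the vector, after setting coordinate $x$ to $1$ if $b=1$.

**Lemma 3.** *With this sampler, a fixed set of $m$ sighted users changes the estimate by at most $4m$ in expected $\ell_1$ distance, for every $\epsilon$ and every domain size.*

*Proof.* Changing an input changes at most $2b$ coordinates of the report. The expected effect is at most $2\,\mathbb E b/(\frac12-\rho)=2/(1-\rho)\le4$. $\square$

## 5 Arbitrary Queries

### 5.1 Technical Intuition

Additive noise would be ideal. If the report is $v+z$, then knowing $z$ does not help a user move the sum. But additive Gaussian noise does not satisfy pure LDP, because a fixed shift changes the tail probabilities too much.

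We keep the direction of the shift and vary only its length, which shrinks in the tails. A sighted user can then influence the weight with which their input is counted, but this weight is always between $0$ and a constant.

To use this sampler for an arbitrary protocol, we represent each input by the likelihood ratio of its original report. Convex duality shows that a linear function of this representation answers each query about as well as the original server did.

### 5.2 Building Blocks

**Lemma 4** (Bounded-Weight Sampler). *For every $\epsilon>0$ and every dimension, there is an $\epsilon$-LDP sampler on unit vectors $v$, with noise $z\sim N(0,I)$, of the form*
$$F(v,z)=\sigma z+w(v,z)\,v,$$
*where $0\le w\le32$, $\ \mathbb E_z\,w(v,z)=1$, and $\sigma\le16/\min\{\epsilon,\sqrt\epsilon\}$.*

*Proof.* Let $\varphi,\Phi$ be the standard normal density and distribution function. Put $\eta=\epsilon/2$ and
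$$L(t)=\ln\frac{\Phi(t)}{1-\Phi(t)},\qquad \lambda(t)=L^{-1}\big(L(t)+\eta\big)-t>0 .$$
Let $1/\sigma=\mathbb E\lambda(t)$ for $t\sim N(0,1)$, and set $w(v,z)=\sigma\lambda(\langle v,z\rangle)$. Then $\mathbb Ew=1$.

*Privacy.* The vector $F(v,z)/\sigma$ is obtained from $z$ by replacing its coordinate $t=\langle v,z\rangle$ with $t+\lambda(t)$. We have $\Phi(t+\lambda(t))=T_\eta(\Phi(t))$, where
$$T_\eta(p)=\frac{e^\eta p}{1-p+e^\eta p}.$$
The inverse of $T_\eta$ is $T_{-\eta}$, whose derivative lies in $[e^{-\eta},e^\eta]$ on $[0,1]$. Since $\Phi(t)$ is uniform, the density of $F(v,z)/\sigma$ relative to $N(0,I)$ is $y\mapsto T'_{-\eta}(\Phi(\langle v,y\rangle))$. Any two such densities are within a factor $e^{2\eta}=e^\epsilon$.

*Weights.* The function $L'=\varphi/(\Phi(1-\Phi))$ is even. For $t\ge0$, the standard Mills ratio bounds give
$$\max\{t,\sqrt{2/\pi}\}\le\frac{\varphi(t)}{1-\Phi(t)}\le t+1 .$$
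Hence $(1+|t|)/3\le L'(t)\le2(1+|t|)$ for all $t$.

Let $\beta=\min\{\eta,\sqrt\eta\}$. The integral of $L'$ over $[t,t+\lambda(t)]$ equals $\eta$. The lower bound on $L'$ gives $\eta\ge(\lambda+\lambda^2/4)/3$, so $\lambda\le4\beta$ everywhere. For $|t|\le1$, the upper bound gives $\eta\le4\lambda+\lambda^2$, so $\lambda\ge\beta/5$. Therefore $1/\sigma\ge0.68\,\beta/5\ge\beta/8$, and both bounds follow. $\square$

Next we treat the users of a protocol as a single randomizer. Let $u=(i,\omega,u_i)$ with $i$ uniform in $[n]$, and define the *pooled sampler*
$$f(x,u)=\big(i,\omega,f_i(x,\omega,u_i)\big).$$
Its distributions $M_x$ are $\epsilon$-LDP. Let $U$ be uniform on $\mathcal X$, and put
$$\mu=\mathbb E_{x\sim U}M_x,\qquad h_x=\frac{dM_x}{d\mu}-1 .$$

A *sighted strategy* is a randomized map $a$ from $u$ to $\mathcal X$. It is *blind* if it ignores $u$. Let $M_a$ be the distribution of $f(a(u),u)$. Since $M_a\le\sum_xM_x$, its density relative to $\mu$ is bounded.

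**Lemma 5** (Linearization). *Suppose $\Pi$ has error at most $\Delta$ on $q$ against blind (respectively, sighted) adversaries. Then there is $g\in L^2(\mu)$ with $\mathbb E_\mu g=0$ such that:*

- *(a) $\|g\|\le30\Delta/\sqrt n$.*
- *(b) $|\mathbb E_{M_x}g-(q(x)-q(U))|\le20\Delta/n$ for all $x$.*
- *(c) $|\mathbb E_{M_a}g-\mathbb E_{M_{a'}}g|\le100\Delta/m$ for all blind (respectively, sighted) strategies $a,a'$.*

*Moreover, (d) $\operatorname{osc}(q)\le40\Delta/\sqrt n$.*

The proof is in App. A. We use the blind case for the upper bound and the sighted case for the lower bound.

### 5.3 Workflow

Given $\Pi$, we define a protocol $\Pi'$.

**Setup Phase.** The function $h_x$ has mean zero and takes values in $[e^{-\epsilon}-1,\,e^\epsilon-1]$. Taking the expectation of the nonnegative product $(e^\epsilon-1-h_x)(h_x+1-e^{-\epsilon})$ gives
$$\|h_x\|^2\le\chi^2:=(e^\epsilon-1)(1-e^{-\epsilon}).$$
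Let $\mathcal H\subseteq L^2(\mu)$ be the span of the $h_x$, which is finite-dimensional. Encode $x$ as the unit vector
$$v_x=\Big(h_x/\chi,\ \sqrt{1-\|h_x\|^2/\chi^2}\Big)\in\mathcal H\oplus\mathbb R .$$

**Noise Sampling Phase.** User $i$ receives a standard Gaussian $z_i$ in $\mathcal H\oplus\mathbb R$ and reports $y_i=F(v_{x_i},z_i)$.

**Estimation Phase.** For a query $q$ with $\Delta=\mathrm{err}^{\mathsf b}_q(\Pi)<\infty$, take $g$ from the blind case of Lemma 5. Let $g^*\in\mathcal H\oplus\mathbb R$ be its projection onto $\mathcal H$, with last coordinate $0$. The server outputs
$$\hat s_q=n\,q(U)+\chi\sum_i\langle g^*,y_i\rangle .$$

## 6 Drop Out Attacks

Encryption serves two purposes in *Verity*. It makes the choice of input independent of the noise, and it does the same for the decision to respond. Our samplers address only the first purpose. For RR, users who withhold unwanted reports can still cause bias of order $m/\epsilon$ in the usual estimate [4, 20], whichever sampler is used.

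The server can, however, count the missing reports. Suppose that $D$ corrupt users drop out in the setting of Lemma 2, and the server replaces each missing report by $1/2$. This moves $\hat s$ by at most $D/(2(1-2\rho))$ from its value had they responded. So with overwriting, the part of the attack that is amplified by $1/\epsilon$ is bounded by a quantity the server observes. With flipping, the full attack is available even when $D=0$.

## 7 Robustness Analysis

**Upper Bound.** We first analyze the protocol of Sec. 5.3. We have not optimized the constants.

**Theorem 6.** *For every protocol $\Pi$ in the model of Sec. 3, the protocol $\Pi'$ is $\epsilon$-LDP, and for every $q\in\mathcal Q$,*
$$\mathrm{err}^{\mathsf s}_q(\Pi')\le C\,\theta(\epsilon)\,\mathrm{err}^{\mathsf b}_q(\Pi).$$

*Proof.* Privacy follows from Lemma 4. Put $\tilde q(x)=\mathbb E_{M_x}g=\chi\langle g^*,v_x\rangle$. If no input is replaced, then
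$$\hat s_q-n\,q(P)=\chi\sigma\sum_i\langle g^*,z_i\rangle+\sum_i\big(w(v_{x_i},z_i)\,\tilde q(x_i)-\tilde q(P)\big)+n\big(\tilde q(P)+q(U)-q(P)\big).$$
We bound the expected absolute value of each term.

1. Since $1-e^{-\epsilon}\le\min\{1,\epsilon\}$, we have $\chi\sigma\le16\,\theta(\epsilon)$. By Lemma 5(a), the first term contributes at most $480\,\theta(\epsilon)\Delta$.
2. The summands of the second term are independent and centered, since $\mathbb E_zw=1$. By (b) and (d), $|\tilde q|\le60\Delta/\sqrt n$. So this term contributes at most $32\cdot60\,\Delta$.
3. By (b), the third term is at most $20\Delta$.

Now consider the attack. The function $\tilde q$ has mean zero under $U$. Applying (c) to constant strategies therefore gives $|\tilde q|\le100\Delta/m$. Replacing $x_i$ changes only the product $w(v_{x_i},z_i)\tilde q(x_i)$, and changes it by at most $64\max|\tilde q|$, whatever the noise. So $m$ replacements move $\hat s_q$ by at most $6400\Delta$. As $\theta(\epsilon)\ge1$, the theorem follows. $\square$

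**Lower Bound.** Fix $\epsilon\ge1$. Let $r$ be the largest power of two not exceeding $e^\epsilon$, and let $\ell$ be the smallest even integer with $\ell\ge\epsilon$. Let $d\ge\max\{r,\ell,128\}$ be a power of two.

The inputs are records with $d$ attributes in $[r]$. Let $\mathcal X$ be the set of polynomials of degree less than $\ell$ over $\mathbb F_d$. Fix a map $\pi:\mathbb F_d\to[r]$ with fibers of equal size, and define attribute $j\in\mathbb F_d$ of $x$ to be $x[j]=\pi(x(j))$. Then $|\mathcal X|=d^\ell$, and under $U$ the attributes are uniform and $\ell$-wise independent.

For a sign vector $\xi\in\{\pm1\}^{d\times r}$, define
$$\phi(x)=\frac1{\sqrt d}\sum_j e_{j,x[j]}\in\mathbb R^{d\times r},\qquad q_\xi(x)=\langle\xi,\phi(x)\rangle .$$
Call $\xi$ *good* if $|q_\xi(x)|\le B:=\sqrt{2(\ell+1)\ln d}$ for all $x\in\mathcal X$. By (1) and a union bound, a uniform $\xi$ is good with probability at least $1-2/d$. The workload consists of the queries $q_\xi$ with $\xi$ good.

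**Theorem 7.** *For this workload and all $1\le m\le n$, in the model of Sec. 3,*
$$\mathrm{Err}^{\mathsf b}\le7\sqrt{nd}+2mB,\qquad \mathrm{Err}^{\mathsf s}\ge c\,\min\left\{n,\ \sqrt{\frac{ndr}{\ell}},\ m\sqrt{\frac{d}{\ell r\ln d}}\right\}.$$

The proof is in App. B. With hidden noise, each user spends the whole privacy budget on one random attribute. We show that concentrating the signal on a few coordinates in this way is necessary to get the exponential benefit of a large $\epsilon$. But those coordinates must then carry large values. A sighted user can choose an input that looks extreme on exactly those coordinates, even though no input has a large query value.

*Proof of Theorem 1.* The upper bound follows from Theorem 6. For $\epsilon<1$, the lower bound holds because $\mathrm{Err}^{\mathsf s}\ge\mathrm{Err}^{\mathsf b}$ and $\theta(\epsilon)\le2$.

For $\epsilon\ge1$, apply Theorem 7 with $n=d^2$ and $m=\lceil d^{5/4}\rceil$, and let $d$ grow. For large $d$, we get $\mathrm{Err}^{\mathsf b}\le8d^{3/2}$, and the minimum is attained by its middle term $d^{3/2}\sqrt{r/\ell}$. Finally, $r/\ell\ge e^\epsilon/(6\epsilon)$. $\square$

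## 8 Related Work

Cheu, Smith and Ullman [10] quantified how LDP amplifies forged reports. Existing verifiable protocols keep the input from depending on the noise in three ways. Some hide the outcome from the user, through oblivious transfer [1, 16] or homomorphic encryption [4]. Some authenticate the input [4, 7]. Others have the user commit to the input before the noise is determined, as in the three-message framework of Sun, Imola and He [20].

The last of these is closest in aim, since it also avoids the encryption in *Verity*. It gives tight drop-out bounds for several histogram mechanisms. It also shows that one-round-trip protocols with visible reports fail when users can resample their own randomness. We instead assume that the noise is fixed in advance, for example by a key committed during setup as in [4], and let the input be chosen last. To our knowledge, earlier work does not optimize over samplers in this setting, and gives neither side of Theorem 1.

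Several ingredients are borrowed. Overwriting is the forced-response design [8], and the same decomposition underlies the privacy blanket [3]. The mechanism in Lemma 4 belongs to the family of randomizers that tilt a symmetric distribution along the input direction [2, 5, 6, 12], and has the same order of variance as they do. PrivUnitG [2] is the nearest. What we add is a sampler with bounded weights. Encoding inputs as vectors and answering queries linearly is the factorization mechanism, whose near-optimality for small $\epsilon$ without poisoning was shown by Edmonds, Nikolov and Ullman [14].

Lemma 5 adapts the duality between two-point bounds and affine estimators, due to Donoho and Liu [11] and Juditsky and Nemirovski [15]; see [18] for LDP. The first step of Lemma 8 is in the spirit of the large-$\epsilon$ lower bounds of Duchi and Rogers [13]. Inequality (5) uses the usual truncation proof of the level-1 inequality [17].

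## A Proof of Lemma 5

**Experiments.** Let $\gamma=m/(10n)$. For a distribution $P$ and a strategy $a$ of the relevant kind, define experiment $(P,a)$ as follows. Draw the inputs from $P$, and mark each user independently with probability $\gamma$. A marked user $i$ replaces their input by $a(i,\omega,u_i)$, using fresh coins.

By Markov's inequality, more than $m$ users are marked with probability at most $1/10$. Outside this event, the experiment coincides with a legal attack. Hence
$$\Pr\big[|\hat s_q-n\,q(P)|\le5\Delta\big]\ge1-\tfrac15-\tfrac1{10}=0.7 .$$
Suppose the server's views in experiments $(P,a)$ and $(P',a')$ have total variation distance less than $0.4$. Then the two corresponding events intersect, so
$$|q(P)-q(P')|\le10\Delta/n. \tag{3}$$

**Part (d).** The same reasoning applies when no user is marked. Let $\delta=1/(4\sqrt n)$. Let $P$ put masses $(1+\delta)/2$ and $(1-\delta)/2$ on a maximizer and a minimizer of $q$, and let $P'$ exchange these masses. Then $H^2(P,P')\le\delta^2$, so the views are at distance at most $\sqrt{2n}\,\delta<0.4$. By (3), $\delta\operatorname{osc}(q)\le10\Delta/n$.

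**Distance Between Views.** Define
$$Q_{P,a}=(1-\gamma)\,\mathbb E_{x\sim P}M_x+\gamma M_a .$$
This is the distribution of $(i,\omega,y_i)$ for a uniform $i$. Given $\omega$, the reports are independent. The pair $(i,\omega)$ has the same distribution in all experiments. Conditioning on $\omega$ and using subadditivity, the squared Hellinger distance between the two views is therefore at most $nH^2(Q_{P,a},Q_{P',a'})$.

From now on, consider only distributions with $P\ge U/2$ pointwise. Then $Q_{P,a}\ge0.45\,\mu$. Put
$$h=\frac{dQ_{P,a}}{d\mu}-\frac{dQ_{P',a'}}{d\mu},\qquad t=q(P)-q(P').$$
We get $H^2(Q_{P,a},Q_{P',a'})\le\|h\|^2/3.6$, so the views are at total variation distance at most $\sqrt n\,\|h\|$.

**Duality.** Let $\mathcal D\subseteq L^2(\mu)\times\mathbb R$ be the set of all such pairs $(h,t)$. It is symmetric about the origin. It is also convex, because $Q_{P,a}$ is jointly affine in $(P,a)$ and each kind of strategy is closed under mixing.

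By (3), $\|h\|\le1/(3\sqrt n)$ implies $|t|\le10\Delta/n$. Any other point of $\mathcal D$ can be scaled down until $\|h\|=1/(3\sqrt n)$. Thus, with $\Lambda=30\Delta/\sqrt n$,
$$\sup_{(h,t)\in\mathcal D}\ \min_{\|g_0\|\le\Lambda}\big(t-\langle g_0,h\rangle\big)=\sup_{(h,t)\in\mathcal D}\big(t-\Lambda\|h\|\big)\le10\Delta/n .$$
The objective is affine and continuous in each variable, where the ball carries the weak topology, in which it is compact. The minimax theorem [19] lets us exchange the supremum and the minimum. Using the symmetry of $\mathcal D$, we obtain a single $g_0$ with $\|g_0\|\le\Lambda$ and
$$|t-\langle g_0,h\rangle|\le10\Delta/n\quad\text{for all }(h,t)\in\mathcal D. \tag{4}$$
Every $h$ has mean zero, so we may center $g_0$. Set $g=(1-\gamma)g_0$, which satisfies (a).

For (b), apply (4) with $P=(\delta_x+U)/2$, $P'=U$ and $a=a'$, where $\delta_x$ is the point mass at $x$. Then $h=(1-\gamma)h_x/2$ and $t=(q(x)-q(U))/2$.

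For (c), apply (4) with $P=P'=U$. This gives $\gamma\,|\mathbb E_{M_a}g_0-\mathbb E_{M_{a'}}g_0|\le10\Delta/n$. $\square$

## B Proof of Theorem 7

**Hidden Noise.** Each user reports a uniform index $j$ and a value $y\in[r]$. With probability $p=(e^\epsilon-1)/(e^\epsilon-1+r)$ they set $y=x[j]$, and otherwise $y$ is uniform. This is $\epsilon$-LDP, and $p\ge1/3$.

Let $\bar\xi_j$ be the average of row $j$ of $\xi$. The quantity
$$\sqrt d\,\big(\xi_{j,y}-(1-p)\bar\xi_j\big)/p$$
has mean $q_\xi(x)$ and absolute value at most $6\sqrt d$. The server sums it over the users.

A blind adversary's inputs are independent of the noise, so the noise contributes expected error at most $6\sqrt{nd}$. Sampling the inputs contributes at most $\sqrt{nd}$, since $|q_\xi|\le\sqrt d$. The replacements contribute at most $2mB$.

**Visible Noise.** Let $\psi(x)=\phi(x)-\mathbb E_U\phi$, so that $\|\psi(x)\|^2=1-1/r\ge1/2$. The next lemma shows that a vector correlated with $\psi(x)$ must either be long or change substantially when the input changes under fixed noise.

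**Lemma 8.** *Let $f$ be an $\epsilon$-LDP sampler on $\mathcal X$ with noise $u$. Let $x,x'\sim U$, with $x,x',u$ independent, and put $y=f(x,u)$ and $y'=f(x',u)$. Let $Z$ map reports to $\mathbb R^{d\times r}$, with $\mathbb E\|Z(y)\|<\infty$. Then*
$$\mathbb E\langle\psi(x),Z(y)\rangle\le C\sqrt{\frac{\ell}{dr}}\ \mathbb E\|Z(y)\|+4\sqrt{\frac{\ell r}{d}}\ \mathbb E\|Z(y)-Z(y')\| .$$

*Proof.* Write each vector as $v=\mathrm{cl}(v)+\mathrm{sp}(v)$, where $\mathrm{cl}(v)$ clips every coordinate to absolute value at most $\|v\|/\sqrt{\ell r}$. The remainder $\mathrm{sp}(v)$ has at most $\ell r$ nonzero coordinates.

*The clipped part.* Fix $v$, and let $W(x)=\langle\psi(x),\mathrm{cl}(v)\rangle$. Under $U$, this is a sum of $d$ centered, $\ell$-wise independent terms, one per attribute. Each term is bounded by $2\|v\|/\sqrt{\ell rd}$, and $\operatorname{Var}W\le\|v\|^2/(dr)$. By (2),
$$(\mathbb E_UW^\ell)^{1/\ell}\le C\sqrt{\ell/(dr)}\,\|v\| .$$
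By LDP, the conditional distribution of $x$ given $y$ is at most $e^\epsilon U$. Taking $v=Z(y)$,
$$\mathbb E[W(x)\mid y]\le\big(\mathbb E[W(x)^\ell\mid y]\big)^{1/\ell}\le e^{\epsilon/\ell}\,(\mathbb E_UW^\ell)^{1/\ell}.$$
Since $\epsilon\le\ell$, averaging over $y$ gives the first term of the lemma.

*The sparse part.* The report $y'$ has the same distribution as $y$ and is independent of $x$. Therefore
$$\mathbb E\langle\psi(x),\mathrm{sp}(Z(y))\rangle=\mathbb E\big\langle\phi(x),\ \mathrm{sp}(Z(y))-\mathrm{sp}(Z(y'))\big\rangle .$$
Each coordinate of $\mathrm{sp}(v)$ is $1$-Lipschitz both in the corresponding coordinate of $v$ and in the clipping threshold. So for every coordinate $\alpha$,
$$|\mathrm{sp}(v)_\alpha-\mathrm{sp}(v')_\alpha|\le|v_\alpha-v'_\alpha|+\|v-v'\|/\sqrt{\ell r}.$$
The left side is nonzero for at most $2\ell r$ coordinates. Summing over them and using Cauchy–Schwarz,
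$$\|\mathrm{sp}(v)-\mathrm{sp}(v')\|_1\le4\sqrt{\ell r}\,\|v-v'\| .$$
Since $\|\phi(x)\|_\infty=1/\sqrt d$, this gives the second term. $\square$

Now let $\Pi$ have sighted error at most $\Delta$ on every query of the workload, and let $f$ be its pooled sampler. For good $\xi$, take $g_\xi$ from the sighted case of Lemma 5. For other $\xi$, set $g_\xi=0$. The functions $g_\xi$ need not depend linearly on $\xi$, so we extract their linear part:
$$Z(y)=\mathbb E_\xi\big[\xi\,g_\xi(y)\big],$$
where $\xi$ is uniform over all sign vectors. We bound the three expectations in Lemma 8.

*Length.* Bessel's inequality gives $\|Z(y)\|^2\le\mathbb E_\xi\,g_\xi(y)^2$. Since $y\sim\mu$, Lemma 5(a) implies
$$\mathbb E\|Z(y)\|\le30\Delta/\sqrt n .$$

*Correlation.* Fix $x$, and let $S=\langle\xi,\psi(x)\rangle=q_\xi(x)-q_\xi(U)$. By Lemma 5(b),
$$\mathbb E_{M_x}\langle\psi(x),Z\rangle=\mathbb E_\xi\big[S\cdot\mathbb E_{M_x}g_\xi\big]\ge\mathbb E_\xi\big[S^2\,\mathbf 1_{\xi\text{ good}}\big]-20\Delta/n .$$
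We have $\mathbb ES^2\ge1/2$. By (1) and Cauchy–Schwarz, the sign vectors that are not good contribute at most $\sqrt{6/d}\le1/4$ to this expectation. Hence
$$\mathbb E\langle\psi(x),Z(y)\rangle\ge\tfrac14-20\Delta/n .$$

*Sensitivity to the input.* Fix a good $\xi$. Consider the sighted strategy that draws two uniform inputs and keeps the one with the larger value of $g_\xi(f(\cdot,u))$. Compare it with the strategy that keeps the smaller. Lemma 5(c) gives
$$\mathbb E\,|g_\xi(y)-g_\xi(y')|\le100\Delta/m .$$
This also holds, trivially, when $\xi$ is not good.

We transfer this bound to $Z$. Let $G$ be any real function of $\xi$, let $v$ be a unit vector, and put $S=\langle\xi,v\rangle$. By (1) and Cauchy–Schwarz,
$$\mathbb E_\xi\big[S^2\,\mathbf 1_{|S|>\sqrt{8\ln d}}\big]\le\sqrt6/d^2 .$$
Split $\mathbb E_\xi[SG]$ at this threshold, apply Cauchy–Schwarz to the tail, and maximize over $v$. This yields
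$$\big\|\mathbb E_\xi[\xi G]\big\|\le\sqrt{8\ln d}\ \mathbb E_\xi|G|+\frac2d\big(\mathbb E_\xi G^2\big)^{1/2}. \tag{5}$$
Apply (5) to $G(\xi)=g_\xi(y)-g_\xi(y')$ and average over $(y,y')$. Using Lemma 5(a) for the last term,
$$\mathbb E\|Z(y)-Z(y')\|\le\frac{100\sqrt{8\ln d}\,\Delta}{m}+\frac{120\Delta}{d\sqrt n}.$$

Substituting the three bounds into Lemma 8 gives
$$\frac14\le C\Delta\left(\frac1n+\sqrt{\frac{\ell}{ndr}}+\frac1m\sqrt{\frac{\ell r\ln d}{d}}+\frac rd\sqrt{\frac{\ell}{ndr}}\right).$$
Since $r\le d$, the last summand is at most the second. Solving for $\Delta$ proves the theorem. $\square$
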